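# $\mathcal H$-Consistency Bounds for Learning to Defer against Every Subset of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong showed that an $\mathcal H$-consistency bound $\Gamma$ for classification yields one for learning to defer to $n_e$ experts. Their bound grows with $n_e$, and every expert, useful or not, contributes to its minimizability gap. We remove both dependencies. From any base loss with bound $\Gamma$, we construct surrogate losses and a randomized deferral rule that competes with every subset $S$ of the actions at once. Its error exceeds the Bayes error of $S$ by at most $2\Gamma(\epsilon_S/2)$ plus a residual, where $\epsilon_S$ contains only the estimation errors and gaps of the actions in $S$. One polynomial-time pass over $m$ examples makes the residual $\widetilde O(\sqrt{s/m})$ for all subsets of size at most $s$, with a logarithmic dependence on $n_e$. For rules based on estimated costs, we obtain optimal constants. We also give linear problems on which the minimizers of three standard surrogates have deferral loss $1$, while our guarantee tends to $O(1/n_e)$.

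## 1. Introduction

A system that learns to defer either predicts a label or passes its input to one of several experts. A larger catalog of experts can only lower the Bayes error. It can still harm a learned system, because the hypothesis set may be unable to describe where some of the experts fail.

Mozannar and Sontag (2020) gave a consistent surrogate loss for one expert, and Verma et al. (2023) extended it to several. Mao et al. (2023) then proved a general transfer theorem for the $\mathcal H$-consistency bounds of Awasthi et al. (2022). For costs in $[0,1]$, it turns a classification bound $\Gamma$ into the deferral bound $(n_e+1)\Gamma(\epsilon)$, where $\epsilon$ is the surrogate estimation error plus the minimizability gap. Mao et al. (2025) later obtained realizable consistency. Liu et al. (2026) showed that additional experts can cause underfitting. Montreuil et al. (2026) obtained constants independent of $n_e$ for two particular logistic surrogates.

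The quantitative bounds in this line of work compare with the whole catalog and pay the surrogate gap of the whole catalog. They can be vacuous even when a few well-modeled experts would solve the problem. We ask whether an efficient learner can pay only for the experts that it needs, without knowing which they are.

**Our contributions.** We show that it can. We replace the largest-score rule by an auction among the actions and define surrogate losses at the auction's price (Section 3).

- Under the assumption of Mao et al. (2023) on the base loss, we prove the bound $2\Gamma(\epsilon_S/2)$ simultaneously for all subsets $S$ (Theorem 1).
- We prove such bounds for arbitrary estimates of the costs (Theorem 2). For the logistic and sum-exponential surrogates of Mao et al., this improves their tabulated bounds for every subset, with their own minimizability gaps. It also improves the bound of Montreuil et al. (Corollary 3).
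- We show that the standard surrogates have no such guarantee, that the constants of Theorem 2 are optimal, and that obtaining the guarantee by selecting a subset is NP-hard (Section 5).
- Our bounds contain an observable residual. We give a one-pass algorithm that controls it with a sample size logarithmic in $n_e$ (Section 6).

Appendix A discusses related work and the origin of the ideas that we use. The proofs are in Appendices B–E.

## 2. Preliminaries

Let $\mathcal X$ be the input space and $[n]$ the label set. There are $K=n+n_e$ actions. Action $a\le n$ predicts label $a$, and action $n+j$ defers to expert $j$ at cost $c_j(x,y)\in[0,1]$. Define the rewards and their conditional means by

$$r_a(x,y)=\mathbb 1_{a=y}\ \ (a\le n),\qquad r_{n+j}(x,y)=1-c_j(x,y),\qquad q_a(x)=\mathbb E[r_a(x,y)\mid x].$$

A randomized rule $\pi$ has expected deferral loss $\mathcal E_{\rm def}(\pi)=1-\mathbb E\sum_a\pi_a(x)q_a(x)$. A *pool* is a nonempty set $S\subseteq[K]$, and its Bayes error is

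$$\mathcal E^*(S)=1-\mathbb E\max_{a\in S}q_a(x).$$

A hypothesis $h\in\mathcal H$ assigns scores to labels, and $\mathsf h(x)$ is the label with the largest score. For a loss $\mathsf L$, let $\mathcal C_{\mathsf L}(h,x)=\mathbb E[\mathsf L(h,x,y)\mid x]$. The *conditional regret* is $\Delta\mathcal C_{\mathsf L}(h,x)=\mathcal C_{\mathsf L}(h,x)-\inf_{h'\in\mathcal H}\mathcal C_{\mathsf L}(h',x)$. We write

$$\mathcal R_{\mathsf L}(h)=\mathbb E\,\Delta\mathcal C_{\mathsf L}(h,x)=\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H).$$

Here $\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)$ is the estimation error and $\mathcal M_{\mathsf L}(\mathcal H)=\inf_{h\in\mathcal H}\mathcal R_{\mathsf L}(h)$ is the *minimizability gap*. All functions are assumed measurable.

A base loss $\ell$ *admits the $\mathcal H$-consistency bound $\Gamma$* if $\mathcal R_{\ell_{0-1}}(h)\le\Gamma(\mathcal R_\ell(h))$ for all distributions and all $h\in\mathcal H$. Throughout, $\Gamma$ is continuous, concave and non-decreasing, with $\Gamma(0)=0$.

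Under this assumption, Theorem 1 of Mao et al. (2023) concerns the surrogate

$$\mathsf L(h,x,y)=\sum_{a\in[K]}r_a(x,y)\,\ell(h,x,a).\tag{1}$$

For costs $c_j\in[\underline c_j,\overline c_j]$, it states that

$$\mathcal R_{\rm def}(h)\le\Big(n_e+1-\sum_j\underline c_j\Big)\,\Gamma\bigg(\frac{\mathcal R_{\mathsf L}(h)}{n_e+1-\sum_j\overline c_j}\bigg),\tag{2}$$

where the two factors can be dropped if $\Gamma$ is linear. When $\mathcal H$ can select every action at every input, the left side equals $\mathcal E_{\rm def}(h)-\mathcal E^*([K])$.

## 3. General surrogate losses

For the surrogate (1), the dependence on $n_e$ cannot be removed in general. The squared distance between $h(x,\cdot)$ and the one-hot label admits $\Gamma(t)=\sqrt{2t}$ for unrestricted scores and any number of labels. Take a single input, uniform labels, one expert of cost $0$, and $n_e-1\ge1$ experts of cost $1/2$. Swap the first two experts' scores in the minimizer $q/\sum_aq_a$. The deferral regret is then $1/2$, while $\mathcal R_{\mathsf L}=1/(n_e+3)$. We therefore change the construction.

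**Auction rules.** Let $I$ be a finite set of *bidders*. Bidder $i$ has an action $a_i$, a *stake* $w_i\ge0$, and a *demand* $d_i(x,t)\in[0,1]$. The demand is continuous in the price $t\in[0,1]$ and vanishes at $t=1$. Define

$$\tau(x)=\min\Big\{t\in[0,1]:\sum_iw_id_i(x,t)\le1\Big\},\qquad\theta_i(x)=d_i(x,\tau(x)).$$

The auction selects bidder $i$ with probability $w_i\theta_i(x)$ and plays $a_i$. Any remaining probability goes to action $1$. By continuity,

$$\sum_iw_i\theta_i(x)\le1,\quad\text{with equality whenever }\tau(x)>0.\tag{3}$$

An *auction rule* $\pi$ is a uniform mixture of finitely many auctions with the same bidders and actions. Stakes and demands may differ between the components, and expectations include the draw of the component.

The *profit* of bidder $i$ per unit of stake, and the *residual* of the rule, are

$$g_i(x,y)=\theta_i(x)\big(r_{a_i}(x,y)-\tau(x)\big),\qquad \rho_s(\pi)=\max_{T\subseteq I,\ |T|\le s}\Big(\mathbb E\Big[\sum_{i\in T}g_i-\sum_{i\in I}w_ig_i\Big]\Big)_+ .$$

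The residual involves only means of observable quantities. Section 6 shows that learning the stakes drives it to zero, whatever the demands are.

**Surrogate losses.** Each bidder must decide whether $q_a(x)$ exceeds a threshold $u$. Let $\mathcal H$ be a hypothesis set on inputs $(x,u)\in\mathcal X\times(0,1)$, where label $1$ means "buy" and label $2$ means "pass". Any other label also counts as "pass". We assume that each of the labels $1$ and $2$ can be predicted at each input. Set

$$\mathsf L_a(h,(x,u),y)=(1-u)\,r_a(x,y)\,\ell(h,(x,u),1)+u\,(1-r_a(x,y))\,\ell(h,(x,u),2),\tag{4}$$

and let $\mathsf L_a=0$ for $u\ge1$. The two weights are non-negative and sum to at most one. Thus $\mathsf L_a$ inherits any convexity, smoothness or Lipschitz bound of $\ell$.

Fix $N\ge4$ and let $\mathcal G=\{1/N,2/N,\dots,1\}$. There is one bidder $i=(a,\gamma)$ for each $a\in[K]$ and each margin $\gamma\in\mathcal G$, with a hypothesis $h_i\in\mathcal H$. Let $U_\gamma(t)$ be the unbiased random rounding of $t+\gamma$ to a neighboring multiple of $1/N$. The demand is

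$$d_i(x,t)=\mathbb P\big[U_\gamma(t)<1\text{ and }\mathsf h_i(x,U_\gamma(t))=1\big].\tag{5}$$

It is continuous and piecewise linear in $t$, and it vanishes at $t=1$.

Bidder $i$ is trained with the loss (4) at the threshold $U_\gamma(\tau(x))$, with the price held fixed. Its estimation error plus minimizability gap is

$$\mathcal R_i=\mathbb E\,\Delta\mathcal C_{\mathsf L_a}\big(h_i,(x,U_\gamma(\tau(x)))\big).$$

The threshold can be supplied as an extra feature. Alternatively, a hypothesis set on $\mathcal X$ can be used with one hypothesis per threshold, which preserves its bound $\Gamma$.

## 4. $\mathcal H$-consistency bounds for all pools

Our main result is the following.

**Theorem 1 ($\mathcal H$-consistency bounds for all pools).** *Suppose that $\ell$ admits the $\mathcal H$-consistency bound $\Gamma$. Then, for every distribution, every auction rule $\pi$ with demands (5), and every pool $S$,*

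$$\mathcal E_{\rm def}(\pi)-\mathcal E^*(S)\le2\,\Gamma\Big(\frac{\epsilon_S}2\Big)+\rho_{|S|}(\pi)+\frac3N,\qquad\text{where }\ \epsilon_S=\max_{\gamma\in\mathcal G}\sum_{a\in S}\mathcal R_{(a,\gamma)}.$$

Appendix B contains the proof. Up to the residual, the rule earns at least the price plus the profits of one bidder for each action in $S$. A tangent to $\Gamma$ bounds each bidder's mistake by a constant plus a multiple of its conditional regret. The margin absorbs that constant for every action except the best one, so no factor $|S|$ appears.

Taking $S=[K]$ gives a counterpart of (2) with no factor $n_e$. Since $\pi$ does not depend on $S$, we may also minimize over all pools. The hypotheses of the actions outside the minimizing pool can be arbitrary.

Prices depend on all the actions, but the gap in $\mathcal R_{(a,\gamma)}$ is always at most

$$\overline{\mathcal M}_a=\inf_{h\in\mathcal H}\mathbb E\max_{u\in\mathcal G}\Delta\mathcal C_{\mathsf L_a}(h,(x,u)),$$

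which involves action $a$ alone. For the binary logistic loss, for example, $\overline{\mathcal M}_a=0$ if $\mathcal H$ contains the score difference $\operatorname{logit}q_a(x)-\operatorname{logit}u$.

| Base loss | $\Gamma(t)$ | Mao et al. (2023), $S=[K]$ | Theorem 1, every $S$ |
|---|---|---|---|
| Logistic, exponential | $\sqrt{2t}$ | $\sqrt2(n_e+1)\sqrt\epsilon$ | $2\sqrt{\epsilon_S}$ |
| Squared hinge | $\sqrt t$ | $(n_e+1)\sqrt\epsilon$ | $\sqrt{2\epsilon_S}$ |
| Hinge | $t$ | $\epsilon$ | $\epsilon_S$ |

*Table 1: Surrogate part of the bounds for costs in $[0,1]$, with $\epsilon=\mathcal R_{\mathsf L}(h)$.*

The last two columns refer to different surrogates, whose gaps are not comparable in general. For a direct comparison, we now apply the auction to existing surrogates.

Let $f_a:\mathcal X\to[0,1]$ be any estimates of $q_a$, and let $e_a=f_a-q_a$. For each $a\in[K]$ and $\gamma\in\mathcal G$, create two bidders with action $a$ and demands

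$$\Big[\frac{f_a(x)-t}{\gamma}\Big]_0^1\qquad\text{and}\qquad\big[N(f_a(x)-t-\gamma)\big]_0^1,\tag{6}$$

where $[\cdot]_0^1$ denotes clipping to $[0,1]$.

**Theorem 2 (Bounds for estimated rewards).** *For every distribution, every auction rule $\pi$ with demands (6), and every pool $S$,*

$$\mathcal E_{\rm def}(\pi)-\mathcal E^*(S)\le\min\bigg\{\Big(\sum_{a\in S}\mathbb E\,e_a^2\Big)^{1/2},\ \inf_{b\ge0}\Big[2b+\sum_{a\in S}\mathbb E\,(|e_a|-b)_+\Big]\bigg\}+\rho_{|S|}(\pi)+\frac2N .$$

In particular, if the estimates in some pool are uniformly accurate to within $b$, the minimum is at most $2b$, however large that pool is.

For $J\subseteq[n_e]$, let $S_J=[n]\cup\{n+j:j\in J\}$, and let $\mathsf L_J$ be the surrogate (1) built on the actions in $S_J$ alone. Call a hypothesis set on $\mathcal X$ *complete* if its score vectors fill $\mathbb R^K$ at each input.

**Corollary 3.** *Let $\mathcal H$ be complete. In each case below, every auction rule with demands (6) satisfies*

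$$\mathcal E_{\rm def}(\pi)-\mathcal E^*(S_J)\le B_J+\rho_{n+|J|}(\pi)+\frac2N\qquad\text{for all }J\subseteq[n_e].$$

*(a) Let $\ell$ be the logistic loss, with $\nu=1$, or the sum-exponential loss, with $\nu=2$. Suppose that $h_0$ has estimation error at most $\epsilon$ for $\mathsf L_\emptyset$, and that each $h_j$ has estimation error at most $\epsilon$ for $\mathsf L_{\{j\}}$. Put*

$$f_a(x)=\min\Big\{1,\ e^{\nu h(x,a)}\Big/\sum_{y\le n}e^{\nu h(x,y)}\Big\},$$

*using $h=h_0$ for $a\le n$ and $h=h_j$ for $a=n+j$. Then one can take*

$$B_J=\sqrt{(4|J|+1)\big(\epsilon+\mathcal M_{\mathsf L_J}(\mathcal H)\big)}.$$

*(b) Let $f$ be obtained from $h\in\mathcal H$ by a softmax on the classes and a sigmoid for each expert. Let $\mathsf L_J^{\rm dec}$ be the class log loss plus $\beta>0$ times the sum of the binary cross-entropies of the experts in $J$. Then one can take*

$$B_J=\max\big\{1,(2\beta)^{-1/2}\big\}\sqrt{\mathcal R_{\mathsf L_J^{\rm dec}}(h)}.$$

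The proof is in Appendix C. If $J$ were known in advance, (2) with costs in $[0,1]$ would give the bound in (a) with the larger constant $\sqrt2(|J|+1)$. Smaller constants are known for a single fixed pool (Cortes et al., 2024; Montreuil et al., 2026). Part (a), however, covers all $2^{n_e}$ pools after training only $n_e+1$ models.

Part (b) concerns the decoupled surrogate of Montreuil et al. (2026). Their bound for the largest-score rule covers $J=[n_e]$ and has the larger constant $\max\{\sqrt2,\sqrt{2/\beta}\}$.

## 5. Benefits of pool-wise minimizability gaps

The improvement can span almost the whole range of the deferral loss.

**Proposition 4.** *For every multiple $k\ge20$ of $4$, there is a problem with two classes, $k+1$ experts and a complete linear hypothesis set with three features that has the following properties.*

1. *The logistic surrogate (1), the one-versus-all logistic surrogate and the decoupled surrogate each attain their minimum, and every minimizer has deferral loss $1$.*
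2. *The pool consisting of the two classes and one particular expert has Bayes error $8/k$ and zero minimizability gap for each of these surrogates.*

On this problem, Corollary 3 with exact minimizers gives $\mathcal E_{\rm def}(\pi)\le8/k+\rho_3(\pi)+2/N$.

Next, the constants of Theorem 2 cannot be lowered, even by a learner that is told the pool.

**Proposition 5.** *Let $S$ consist of $s\ge2$ experts, and let $\xi>0$. Consider any learner that observes the costs only on $m$ sample points. There is a problem on which its expected loss exceeds $\mathcal E^*(S)$ by at least $\frac12(1-\frac1s)-\xi$, and on which:*

- *the estimates $f_a\equiv1/2$ satisfy $\big(\sum_{a\in S}\mathbb Ee_a^2\big)^{1/2}=\sum_{a\in S}\mathbb E|e_a|=1/2$;*
- *the estimates $f_a\equiv3/4$ satisfy $|e_a|\equiv1/4$ for $a\in S$.*

Letting $s\to\infty$ and $\xi\to0$ shows that the coefficients of the square root, of $b$, and of the last sum are each optimal.

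Finally, one might try to select a good pool and then follow its largest estimate. Exhaustive search would work, but it has no efficient substitute.

**Proposition 6.** *Fix $C\ge2$. Given a finite problem and estimates $f$, it is NP-hard to find a pool $\widehat S$ such that the rule $x\mapsto\operatorname{argmax}_{a\in\widehat S}f_a(x)$ has loss at most*

$$\min_S\Big\{\mathcal E^*(S)+C\Big(\sum_{a\in S}\mathbb Ee_a^2\Big)^{1/2}\Big\}.$$

*This remains true with an inverse-polynomial additive tolerance.*

The three propositions are proved in Appendix D.

## 6. Learning bounds

Fix $\eta\in(0,1/2]$ and start from the stakes $w_{i,1}=1/|I|$. For $k=1,\dots,m$, run the current auction on a fresh i.i.d. example $(x_k,y_k)$, compute the profits $g_{i,k}$, and set

$$w_{i,k+1}=\frac{w_{i,k}}{1-\eta\,g_{i,k}}.\tag{7}$$

The demands in round $k$ may depend on the earlier examples. Return the uniform mixture $\widehat\pi$ of the $m$ auctions.

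For (5) and (6), we have $|I|\le2KN$, and the total demand is piecewise linear with $O(KN)$ breakpoints. Each round therefore takes a number of arithmetic operations and hypothesis evaluations that is polynomial in $K$ and $N$.

**Theorem 7 (Learning bound).** *Let $|I|\ge2$, $\delta\in(0,1)$ and $\Lambda=\log(2|I|^2/\delta)$. With probability at least $1-\delta$, for all $s\ge1$,*

$$\rho_s(\widehat\pi)\le\frac{s\Lambda}{\eta m}+2\eta+\sqrt{\frac{2\log(2/\delta)}m}.$$

*In particular, if $m\ge2s\Lambda$ and $\eta=\sqrt{s\Lambda/(2m)}$, then $\rho_s(\widehat\pi)\le5\sqrt{s\Lambda/m}$.*

With $N$ of order $\sqrt m$, the additive terms in Section 4 are $O\big(\sqrt{s\log(Km/\delta)/m}\big)$. Up to the argument of the logarithm, this is what a union bound gives for exhaustive search over the pools of size $s$.

For Theorem 2, the estimates can be fitted beforehand on a separate sample. For Theorem 1, the hypotheses can be learned during the same pass as the stakes.

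**Corollary 8.** *In the setting of Theorem 1, let $\mathcal H=\{h_v:\|v\|_2\le B\}$, and suppose that $\ell$ is convex in $v$ with subgradients of norm at most $G$. Update each $h_i$ by projected online gradient descent on its surrogate, starting at $v=0$ with step $B/(G\sqrt m)$. Update the stakes by (7), with $m\ge2s\Lambda$ and $\eta=\sqrt{s\Lambda/(2m)}$. With probability at least $1-2\delta$,*

$$\mathcal E_{\rm def}(\widehat\pi)\le\min_{|S|\le s}\Bigg\{\mathcal E^*(S)+2\Gamma\bigg(\frac12\sum_{a\in S}\overline{\mathcal M}_a+4|S|BG\sqrt{\frac{\log(3|I|/\delta)}m}\bigg)\Bigg\}+5\sqrt{\frac{s\Lambda}m}+\frac3N.$$

Experts outside the best pool affect this bound only through $\log|I|$. Appendix E proves both results.

## 7. Conclusion

A consistency bound for classification transfers to multi-expert deferral with no factor depending on the number of experts. It does so against all subsets at once, and each subset is charged only for its own gaps. The rule that achieves this is randomized and needs all the experts' costs on the training sample. We leave open whether the same general guarantee is possible when most of those costs are missing.

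## Appendix A. Related work

**Markets.** Combining learners through bids and wealth is an established idea (Baum, 1999; Storkey et al., 2012; Qi et al., 2026). The closest result is that of Oesterheld et al. (2023). Their first-price auction asymptotically earns what any hypothesis that keeps its promises has promised. We use a common price and fractional allocations. This yields finite-sample bounds against sets of inaccurate bidders, in terms of their surrogate regrets.

**Decision calibration.** Zhao et al. (2021) and Globus-Harris et al. (2024) repeatedly correct reward estimates until the largest-estimate rule earns what it predicts. The reward guarantee of Globus-Harris et al. refers to the corrected estimates and does not consider subsets of actions. However, their corrections do not increase the squared error of any coordinate. A version of the square-root bound in Theorem 2, for a deterministic rule, can therefore be deduced from their analysis.

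That route uses a number of adaptive corrections polynomial in $K$ and tracks only squared error. It does not give Theorem 1, the second bound of Theorem 2, or the logarithmic dependence in Theorem 7.

**Other ingredients.** The weights in (4) are those of the probing reduction (Langford and Zadrozny, 2005). Chen et al. (2020) handle misspecification by online learning on convex losses that are reweighted by the current iterate. The analysis of (7) follows second-order analyses of multiplicative updates (Cesa-Bianchi et al., 2007). Applying a classification bound to a normalized conditional distribution is the argument of Mao et al. (2023).

## Appendix B. Proof of the $\mathcal H$-consistency bounds

### B.1. Comparison with a pool

**Lemma 9.** *Let $\pi$ be an auction rule and $S$ a pool. For each $a\in S$, fix a bidder $i(a)$ with action $a$. Suppose that a constant $\kappa\ge0$ and non-negative random variables $D_a$ satisfy, at every input and in every component,*

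$$\theta_{i(a)}(\tau-q_a)\le D_a,\qquad(1-\theta_{i(a)})(q_a-\tau)\le\kappa+D_a.\tag{8}$$

*Then $\mathcal E_{\rm def}(\pi)-\mathcal E^*(S)\le\kappa+\sum_{a\in S}\mathbb ED_a+\rho_{|S|}(\pi)$.*

*Proof.* By (3), $\tau\sum_iw_i\theta_i=\tau$. Rewards are non-negative, so

$$1-\mathcal E_{\rm def}(\pi)\ge\mathbb E\sum_iw_i\theta_ir_{a_i}=\mathbb E\Big[\tau+\sum_iw_ig_i\Big]\ge\mathbb E\Big[\tau+\sum_{a\in S}\theta_{i(a)}(q_a-\tau)\Big]-\rho_{|S|}(\pi).$$

The last step uses the definition of the residual with $T=\{i(a):a\in S\}$, and then conditions on $x$ and the component.

At a given input, let $a^*$ maximize $q_a$ over $S$. The expression in the last bracket equals

$$q_{a^*}-(1-\theta_{i(a^*)})(q_{a^*}-\tau)-\sum_{a\in S\setminus\{a^*\}}\theta_{i(a)}(\tau-q_a).$$

By (8), this is at least $q_{a^*}-\kappa-\sum_{a\in S}D_a$. Taking expectations proves the claim. ∎

### B.2. Conditional regret of the surrogate loss

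**Lemma 10.** *Let $u\in(0,1)$ and $R=\Delta\mathcal C_{\mathsf L_a}(h,(x,u))$. If $\mathsf h(x,u)=1$, then $u-q_a(x)\le\Gamma(R)$. Otherwise, $q_a(x)-u\le\Gamma(R)$.*

*Proof.* Put $\omega_1=(1-u)q_a(x)$ and $\omega_2=u(1-q_a(x))$, and put $\omega_z=0$ for every other label $z$. Then $W=\omega_1+\omega_2$ lies in $(0,1]$, and $\omega_1-\omega_2=q_a(x)-u$.

Apply the bound for $\ell$ to the point mass at $(x,u)$ with label probabilities $\omega/W$. Both labels $1$ and $2$ can be predicted, so

$$\max\{\omega_1,\omega_2\}-\omega_{\mathsf h(x,u)}\le W\,\Gamma(R/W)\le\Gamma(R).$$

The second inequality uses concavity and $\Gamma(0)=0$. The left side is at least $\omega_2-\omega_1$ if $\mathsf h(x,u)=1$, and at least $\omega_1-\omega_2$ otherwise. ∎

### B.3. Proof of Theorem 1

Fix $\epsilon>\epsilon_S$. A supporting line of $\Gamma$ at $\epsilon/2$ gives $b,\lambda\ge0$ such that

$$\Gamma(z)\le b+\lambda z\ \ \text{for all }z\ge0,\qquad2b+\lambda\epsilon=2\Gamma(\epsilon/2).$$

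We prove the bound with $\epsilon$ in place of $\epsilon_S$. It is trivial if $b\ge1/2$. Otherwise, since $N\ge4$, we can choose $\gamma\in\mathcal G$ with $b+1/N\le\gamma\le b+2/N$.

Fix an input, a component and $a\in S$, and let $i(a)=(a,\gamma)$. The threshold $U=U_\gamma(\tau)$ satisfies

$$\tau+b\le U\le\tau+b+3/N.$$

Let $R(U)$ be the bidder's conditional regret at $(x,U)$, which is zero if $U\ge1$.

If the bidder buys, Lemma 10 gives

$$\tau-q_a\le U-q_a-b\le\lambda R(U).$$

If it does not buy, then $q_a-U\le\Gamma(R(U))$. This follows from Lemma 10 when $U<1$, and from $q_a\le1$ when $U\ge1$. Hence

$$q_a-\tau\le2b+3/N+\lambda R(U).$$

The bidder buys with probability $\theta_{i(a)}$. Averaging over the rounding gives (8) with $\kappa=2b+3/N$ and $D_a=\lambda\,\mathbb E_UR(U)$. Moreover, $\sum_{a\in S}\mathbb ED_a=\lambda\sum_{a\in S}\mathcal R_{(a,\gamma)}\le\lambda\epsilon$.

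Lemma 9 now bounds the excess error by $2\Gamma(\epsilon/2)+\rho_{|S|}(\pi)+3/N$. Let $\epsilon$ decrease to $\epsilon_S$. ∎

### B.4. Proof of Theorem 2

*First bound.* Use the bidders with $\theta=[(f_a-\tau)/\gamma]_0^1$. Checking the three ranges of the clipping gives

$$\theta(f_a-\tau)\ge\gamma\theta^2,\qquad(1-\theta)(f_a-\tau)\le\gamma\theta(1-\theta).$$

Since $z|e_a|\le\gamma z^2+e_a^2/(4\gamma)$ for all $z$, we obtain

$$\theta(\tau-q_a)\le\theta e_a-\gamma\theta^2\le\frac{e_a^2}{4\gamma},$$

$$(1-\theta)(q_a-\tau)\le\gamma\theta(1-\theta)+(1-\theta)|e_a|\le\gamma(1-\theta)+\frac{e_a^2}{4\gamma}.$$

Thus (8) holds with $\kappa=\gamma$ and $D_a=e_a^2/(4\gamma)$.

Let $\epsilon=\sum_{a\in S}\mathbb Ee_a^2$. We may assume $\epsilon<1$. Choose $\gamma\in\mathcal G\cap[\sqrt\epsilon/2,\sqrt\epsilon/2+1/N]$. Then $\gamma+\epsilon/(4\gamma)\le\sqrt\epsilon+1/N$, and Lemma 9 gives the bound.

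*Second bound.* We may assume $b<1/2$. Choose $\gamma\in\mathcal G\cap[b,b+1/N]$, and use the bidders with $\theta=[N(f_a-\tau-\gamma)]_0^1$.

If $\theta>0$, then $\tau-q_a\le e_a-b$. If $\theta<1$, then $q_a-\tau\le-e_a+b+2/N$. Thus (8) holds with $\kappa=2b+2/N$ and $D_a=(|e_a|-b)_+$. Apply Lemma 9 again. ∎

## Appendix C. Proof of the bounds for existing surrogates (Corollary 3)

Fix $x$. Write $p=(q_1,\dots,q_n)$ and $R_J(h)=\Delta\mathcal C_{\mathsf L_J}(h,x)$. For both losses in (a), we show that

$$R_{J'}(h)\le R_J(h)\ \ (J'\subseteq J),\qquad\frac12\Big(\sum_{a\le n}|e_a|\Big)^2\le R_\emptyset(h_0),\qquad\frac14e_{n+j}^2\le R_{\{j\}}(h_j).\tag{9}$$

**Logistic loss.** Let $Q_J=\sum_{a\in S_J}q_a$. By completeness, $R_J(h)$ is $Q_J$ times the relative entropy between $(q_a/Q_J)_{a\in S_J}$ and the softmax of $h$ on $S_J$. The first inequality follows from the chain rule for relative entropy, by conditioning on $S_{J'}$. The second is Pinsker's inequality.

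For the third, let $q=q_{n+j}$ and $\phi=e^{h_j(x,n+j)}/\sum_{y\le n}e^{h_j(x,y)}$. The conditional loss is the class log loss plus $(1+q)\log(1+\phi)-q\log\phi$. Therefore

$$R_{\{j\}}(h_j)\ge\int_q^\phi\frac{u-q}{u(1+u)}\,du\ge\frac{(\min\{\phi,1\}-q)^2}4.$$

**Sum-exponential loss.** Here $\ell(h,x,a)=\sum_{a'\ne a}e^{h(x,a')-h(x,a)}$. Let $z_a$ be proportional to $e^{h(x,a)}$, normalized so that $\sum_{y\le n}z_y^2=1$. Grouping the conditional loss by pairs of actions gives

$$R_J(h)=\sum_{\{a,a'\}\subseteq S_J}\frac{(\sqrt{q_a}\,z_{a'}-\sqrt{q_{a'}}\,z_a)^2}{z_az_{a'}}.$$

Indeed, the right side differs from the conditional loss by a constant. Its infimum is zero, as one sees by taking $z_a\propto\sqrt{q_a+t}$ with $t\downarrow0$. This formula proves the first inequality.

Let $z=(z_1,\dots,z_n)$. Since $z_yz_{y'}\le1/2$ for $y\ne y'$, Lagrange's identity and the Cauchy–Schwarz inequality give

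$$R_\emptyset\ge2\big(1-\langle\sqrt p,z\rangle^2\big)=\tfrac12\|\sqrt p-z\|_2^2\,\|\sqrt p+z\|_2^2\ge\tfrac12\Big(\sum_{y\le n}|p_y-z_y^2|\Big)^2.$$

This is the second inequality.

For the third, let $q=q_{n+j}$, $\zeta=z_{n+j}$ and $\bar\zeta=\min\{\zeta,1\}$. Keep only the pairs that contain $n+j$, and use $z_y\le1$:

$$R_{\{j\}}\ge\frac{\|\zeta\sqrt p-\sqrt q\,z\|_2^2}{\zeta}\ge\frac{(\zeta-\sqrt q)^2}\zeta\ge(\bar\zeta-\sqrt q)^2\ge\frac{(\bar\zeta^2-q)^2}4.$$

When $\zeta>1$, the third step uses that $(\zeta-\sqrt q)^2/\zeta$ is increasing for $\zeta\ge\sqrt q$. This proves (9).

**Proof of (a).** The class errors sum to zero, so $\sum_{a\le n}e_a^2\le\frac12(\sum_{a\le n}|e_a|)^2$. The first inequality in (9) gives $\mathcal M_{\mathsf L_{J'}}(\mathcal H)\le\mathcal M_{\mathsf L_J}(\mathcal H)$ for $J'\subseteq J$. Hence

$$\sum_{a\in S_J}\mathbb Ee_a^2\le\mathcal R_{\mathsf L_\emptyset}(h_0)+4\sum_{j\in J}\mathcal R_{\mathsf L_{\{j\}}}(h_j)\le(4|J|+1)\big(\epsilon+\mathcal M_{\mathsf L_J}(\mathcal H)\big).$$

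Apply Theorem 2.

**Proof of (b).** Pinsker's inequality, applied to each term of the loss, gives

$$\Delta\mathcal C_{\mathsf L_J^{\rm dec}}(h,x)\ge\sum_{a\le n}e_a^2+2\beta\sum_{j\in J}e_{n+j}^2.$$

Take expectations and apply Theorem 2. ∎

## Appendix D. Proof of the lower bounds

### D.1. Proof of Proposition 4

Let $x$ be uniform on $\mathbb Z_k$, with an independent uniform binary label. Write $\chi(x)=\cos(2\pi x/k)$. Let $\mathcal H$ consist of all scores that are linear in $\Phi(x)=(1,\chi(x),\sin(2\pi x/k))$.

Let $A=\{z\ne0:\chi(z)>0\}$. Expert $\star$ has constant cost $\alpha=8/k$. Expert $j\in\mathbb Z_k$ has cost $0$ on $j+A$ and cost $1$ elsewhere. In particular, expert $j$ has cost $1$ at $x=j$. The classes and $\star$ have constant conditional rewards in $(0,1)$, which constant scores fit exactly. This proves the second claim.

*Existence and uniqueness of the minimizers.* For (1), normalize $h(\cdot,1)=0$. The risk is then strictly convex in the parameters. On a sublevel set, the term of class $1$ bounds all the scores from above. The term of action $a$ bounds its score from below wherever $q_a>0$, which includes three points of the circle. So sublevel sets are bounded, and there is a unique minimizer.

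For the other two surrogates, the classes and $\star$ are fitted exactly. Each expert $j$ is fitted by a separate, strictly convex logistic regression. A recession direction of this regression is an affine function that is non-negative at $j\pm1$ and non-positive at $j$ and $j+k/2$. The chords joining these two pairs cross at an interior point of both. The function therefore vanishes at all four points, and so it is zero. Again there is a unique minimizer.

*Form of the minimizers.* By uniqueness, each minimizer is invariant under the rotations and reflections of the problem. Thus the classes and $\star$ have constant scores, and expert $j$ has score $u+v\chi(x-j)$, with $u$ and $v$ independent of $j$.

For (1), both $Q=\sum_aq_a(x)$ and $Z=\sum_ae^{h(x,a)}$ are then constant in $x$, and we set $\sigma(t)=Qe^t/Z$. For the other surrogates, let $\sigma$ be the sigmoid. In all three cases, the first-order conditions show that the fitted rewards of the classes and of $\star$ are $1/2$ and $1-\alpha$. They also show that $F(z)=\sigma(u+v\chi(z))$ satisfies

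$$\sum_zF(z)\chi(z)=\sum_{z\in A}\chi(z)=\Sigma-1,\qquad\text{where }\ \Sigma=\sum_z\chi(z)_+\ge\tfrac12\sum_z\chi(z)^2=\tfrac k4.$$

This sum is positive, $\sum_z\chi(z)=0$, and $\sigma$ is increasing. Hence $v>0$, and $F$ has its unique maximum at $0$. Since $F\ge0$,

$$F(0)\ge\frac{\Sigma-1}\Sigma\ge1-\frac4k>1-\alpha>\frac12.$$

At every input $x$, the minimizer therefore defers to expert $j=x$, whose cost is $1$. ∎

### D.2. Proof of Proposition 5

Let $x$ be uniform on $[M]$, with an independent uniform binary label. Draw $J(x)$ uniformly from $[s]$, independently for each $x$. Give expert $j$ cost $0$ if $j=J(x)$, and cost $1/2$ otherwise. Then $\mathcal E^*(S)=0$, and the stated identities for the estimates hold for every $J$.

At an input outside the sample, $J(x)$ is independent of the learner's choice. Its expected reward there is at most $\frac12+\frac1{2s}$. Averaged over $J$, its loss is thus at least $\frac12(1-\frac1s)(1-\frac mM)$. Take $M$ large, and fix a function $J$ for which the loss is at least this average. ∎

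### D.3. Proof of Proposition 6

We use the following consequence of Dinur and Steurer (2014). For every constant $\beta$, given sets $A_1,\dots,A_M\subseteq V$ and an integer $k\le M$, it is NP-hard to distinguish instances with a cover of size $k$ from instances with no cover of size $\beta k$.

Take an integer $\beta>256C^2$, a prime $p\in[\beta k/2,\beta k]$, and distinct vectors $v_1,\dots,v_M\in\mathbb F_p^d$, where $d=\lceil\log_pM\rceil$. The space $\mathbb F_p^{d+1}$ has polynomial size. Its subsets

$$T_j=\{(z_0,z):z_0+\langle v_j,z\rangle=0\}$$

have density $1/p$ and are pairwise independent.

Put half of the input mass uniformly on $V$ and half uniformly on $\mathbb F_p^{d+1}$. Let $\mu=1/(2|V|)$. The two classes have $q=f=1/2$ everywhere. For expert $j$, set:

- $q=f=\mathbb 1_{A_j}$ on $V$;
- $q=\frac12-\mu$ and $f=\frac12+\mu$ on $T_j$;
- $q=f=\frac12$ elsewhere.

Suppose that a cover of size $k$ exists. Together with the classes, it forms a pool with Bayes error $1/4$ and total squared error at most $2k\mu^2/p\le4\mu^2/\beta$. The minimum in the proposition is then less than $1/4+\mu/8$.

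Every rule loses at least $1/4$ on the second half of the inputs. A pool that leaves an element of $V$ uncovered loses a further $\mu/2$ or more. If a pool contains at least $p$ experts, the union of their sets $T_j$ has density at least $1-\binom p2/p^2\ge1/2$. On this union the largest estimate belongs to an expert with reward $\frac12-\mu$, so the rule loses a further $\mu/4$ or more.

Hence, when a cover of size $k$ exists, any solution with tolerance $\mu/8$ gives a cover with fewer than $p\le\beta k$ sets. This distinguishes the two cases. ∎

## Appendix E. Proof of the learning bounds

### E.1. Proof of Theorem 7

Let $\bar g_{i,k}$ be the mean of $g_{i,k}$ given the first $k-1$ examples. Then

$$\rho_s(\widehat\pi)=\max_{|T|\le s}\Big(\frac1m\sum_{k}\Big[\sum_{i\in T}\bar g_{i,k}-\langle w_k,\bar g_k\rangle\Big]\Big)_+.$$

Since $|g_{i,k}|\le1$ and $(1-z)e^z\le1$, the product $\prod_{l\le k}(1-\eta g_{i,l})e^{\eta\bar g_{i,l}}$ is a non-negative supermartingale. By (7), its final value is $(w_{i,1}/w_{i,m+1})\exp(\eta\sum_k\bar g_{i,k})$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

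$$\eta\sum_k\bar g_{i,k}\le\log w_{i,m+1}+\Lambda\le w_{i,m+1}+\Lambda-1\qquad\text{for all }i.\tag{10}$$

By (3), both $\sum_iw_{i,k}g_{i,k}^2$ and $|\langle w_k,g_k\rangle|$ are at most $1$. The inequality $1/(1-z)\le1+z+2z^2$ holds for $z\le1/2$, so

$$\sum_iw_{i,m+1}\le1+\eta\sum_k\langle w_k,g_k\rangle+2\eta^2m.\tag{11}$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_k\langle w_k,g_k-\bar g_k\rangle\le\sqrt{2m\log(2/\delta)}.\tag{12}$$

Sum (10) over $i\in T$, and apply (11) and (12). Since $\Lambda\ge1$, we have $1+|T|(\Lambda-1)\le s\Lambda$. Therefore

$$\eta\sum_k\Big[\sum_{i\in T}\bar g_{i,k}-\langle w_k,\bar g_k\rangle\Big]\le s\Lambda+2\eta^2m+\eta\sqrt{2m\log(2/\delta)}.$$

Dividing by $\eta m$ gives the first claim. For the stated $\eta$, the bound is at most $3\sqrt{2s\Lambda/m}\le5\sqrt{s\Lambda/m}$. ∎

### E.2. Proof of Corollary 8

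Fix a bidder $i=(a,\gamma)$ with iterates $v_k$. Let $F_k(v)$ be the expected surrogate loss of $h_v$ under the price function of round $k$. This function is convex and is determined by the earlier examples.

The sample subgradient $\nabla_k$ at $v_k$, averaged over the rounding, has norm at most $G$. Its conditional mean $\bar\nabla_k$ is a subgradient of $F_k$ at $v_k$. With $\xi_k=\bar\nabla_k-\nabla_k$, every $v$ with $\|v\|_2\le B$ satisfies

$$\sum_k\big(F_k(v_k)-F_k(v)\big)\le\sum_k\langle\nabla_k,v_k-v\rangle+\sum_k\langle\xi_k,v_k\rangle+B\Big\|\sum_k\xi_k\Big\|_2 .$$

The first term is at most $BG\sqrt m$, by the regret bound for online gradient descent (Zinkevich, 2003).

The $\xi_k$ are martingale differences of norm at most $2G$. For such differences, Pinelis (1994) gives $\mathbb P(\|\sum_k\xi_k\|_2\ge t)\le2e^{-t^2/(8mG^2)}$. Together with Azuma's inequality, this bounds each of the last two terms by $2BG\sqrt{2m\log(3|I|/\delta)}$, with total failure probability at most $\delta/|I|$.

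Divide by $m$, and subtract the expected pointwise infimum of the conditional loss from both $F_k(v_k)$ and $F_k(v)$. Since $1+4\sqrt2<7$, we obtain, for every $v$,

$$\mathcal R_i\le\mathbb E\max_{u\in\mathcal G}\Delta\mathcal C_{\mathsf L_a}(h_v,(x,u))+7BG\sqrt{\frac{\log(3|I|/\delta)}m}.$$

Take the infimum over $v$ and a union bound over the bidders. Theorems 1 and 7 then give the result. ∎
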